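# The Union of Lasso Supports in Cooperative Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cooperative Thresholded Lasso algorithm of Barghi, Cheng and Maghsudi, $N$ agents fit the Lasso, discard coefficients below a threshold proportional to $N$, and regress on the union of what remains. We ask how large this union becomes when nothing is discarded. For an $s$-sparse parameter and a well-conditioned Gram matrix, one fit selects $O(s)$ features, which bounds the union by $O(Ns)$. We show that the union is bounded independently of $N$ and of the dimension $d$, and that its worst-case size is $s^{\Theta(\log s)}$. More precisely, if the Gram matrix is within $\gamma$ of the identity in operator norm, the number of features that the Lasso can select is, in the worst case, $\prod_{k\ge0}\max\{1,\gamma^{2k}s\}$, up to an absolute constant multiplying $\gamma$. The upper bound gives a threshold-free algorithm with regret $O(\log(Nd)+\sqrt T)$ for fixed sparsity and signal strength. The quasi-polynomial size occurs in a two-armed bandit whose agents share both the parameter and the context distribution.

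## 1 Introduction

Agents that face the same sparse linear bandit can cooperate cheaply by exchanging the indices of the features they believe to be relevant. Barghi, Cheng and Maghsudi [1] build their Cooperative Thresholded Lasso (CTL) algorithm on this idea. At geometrically spaced times, every agent fits the Lasso with penalty $\lambda_t$ and reports the coordinates that exceed $N\lambda_t$ in absolute value. A server returns the union of the reports, and each agent runs ridge regression on that union.

The factor $N$ keeps the sum of the agents' false positives of order $s$. It is costly, because a true coefficient clears the threshold only after a number of rounds proportional to $N^2$. The authors of [1] observe that keeping all nonzero coordinates works about as well in their experiments, and they ask for an analysis without the threshold. Such an analysis has to answer a question about the Lasso itself: *how many different features can arbitrarily many agents select?*

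We answer this question as follows.

- **Size of the Union.** We determine how many features the Lasso can select as the coefficients on a fixed support, the penalty and the noise vary, with the noise confined to the usual event of Lasso theory (Theorem 1). The answer is independent of $d$ and quasi-polynomial in $s$.

- **Removing the Threshold.** A version of CTL that keeps every nonzero coordinate has regret $O(\log(Nd)+\sqrt T)$, with a server or over a peer-to-peer network (Theorem 2). Its burn-in is logarithmic in $N$.

- **A Matching Bandit Instance.** The union can have size $s^{\Omega(\log s)}$ in the model of [1], even with an arbitrarily well-conditioned Gram matrix (Theorem 3). The same happens without noise if the agents' coefficients differ in sign. As $\gamma\to0$, the constant in the exponent matches the upper bound.

### 1.1 Related Works

Our results connect sparse bandits with the theory of Lasso supports.

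Among single-agent algorithms, Oh, Iyengar and Zeevi [2] play greedily with the Lasso estimate. Ariu, Abe and Proutière [3] threshold and refit, which makes the dependence on $\log d$ additive. Liu and Song [4] study minimax rates and the suboptimality of the unrefitted Lasso. CTL extends the method of [3] to several agents. In offline distributed regression, Fonseca and Nadler [5] aggregate thresholded debiased estimates by voting.

Under eigenvalue conditions, a single Lasso fit selects $O(s)$ features [6, 7, 8]. These results do not locate the false positives, so they give only $O(Ns)$ for the union. The irrepresentable condition excludes false positives altogether [9]. The closest work confines the support to a fixed larger set by assuming a version of that condition for the larger set. Examples are the $(S,N)$-irrepresentable condition of van de Geer and Bühlmann [10], the generalized condition of Javanmard and Montanari [11], and the nondegeneracy conditions of Zhao, Witten and Shojaie [12]. We know of no earlier bound on the union, uniform over coefficients and noise, that is free of $N$ and $d$ under eigenvalue conditions alone. Nor do we know of an earlier superpolynomial example. Mairal and Yu [13] construct Lasso paths with exponentially many sign patterns, but they count patterns, whereas we count features.

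Our upper bound follows the iterates of soft thresholding [14], whose sparsity was studied by Xiao and Zhang [15]. It is a nonlinear analogue of the decay of inverses of well-conditioned band matrices [16]. We also borrow a symmetry argument from [2] and Krivine's sine transform [17].

Section 2 states the model and Section 3 the algorithm. Section 4 presents the results, and the appendices contain the full proofs.

## 2 Problem Formulation

### 2.1 Model and Notation

We use the model of [1]. In round $t$, agent $i\in[N]$ receives $K$ contexts in $\mathbb R^d$. These $K$-tuples are drawn from one distribution, independently of each other and of the past. The agent plays a context $A_t^i$ and observes
$$y_t^i=\langle A_t^i,\theta^*\rangle+\omega_t^i .$$
Given the past and the current contexts and actions, $\omega_t^i$ is centered and $\sigma$-sub-Gaussian. The parameter has support $S$ of size $s\ge1$, and $\theta_{\min}=\min_{j\in S}|\theta_j^*|$. The regret of agent $i$ is $R_i(T)=\sum_{t\le T}\max_A\langle A-A_t^i,\theta^*\rangle$, where the maximum is over its current contexts.

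**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The map $\psi(x)=\operatorname{sign}(x)(|x|-1)_+$ acts coordinatewise. *Greedy play with direction $v$* maximizes $\langle A,v\rangle$ and breaks ties uniformly at random. The second-moment matrix of the context so played is $\Sigma(v)$.

For a positive semidefinite matrix $\Sigma$, let
$$\beta(\Sigma,\theta,\lambda,w)\in\arg\min_\beta\ \tfrac12(\beta-\theta)^\top\Sigma(\beta-\theta)-\langle w,\beta\rangle+\lambda\|\beta\|_1 .$$
Agent $i$'s Lasso estimate, with loss $\frac1{2t}\sum_{r\le t}(y_r^i-\langle A_r^i,\beta\rangle)^2$, is $\beta(\hat\Sigma_t^i,\theta^*,\lambda,w_t^i)$, where
$$\hat\Sigma_t^i=\frac1t\sum_{r\le t}A_r^i(A_r^i)^\top,\qquad w_t^i=\frac1t\sum_{r\le t}A_r^i\omega_r^i .$$
The minimizers are characterized by
$$w-\Sigma(\beta-\theta)\in\lambda\,\partial\|\beta\|_1, \tag{1}$$
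and the minimizer is unique if $\Sigma\succ0$. Dividing $\theta,w,\beta$ by $\lambda$ reduces the problem to $\lambda=1$. With $\lambda=1$ and $\Sigma=I+\Gamma$, condition (1) becomes
$$\beta=\psi\big(\theta+w-\Gamma(\beta-\theta)\big). \tag{2}$$

For $\Sigma\succ0$, define the **reachable set**
$$E(\Sigma,S)=\bigcup\big\{\operatorname{supp}\beta(\Sigma,\theta,\lambda,w):\ \operatorname{supp}\theta\subseteq S,\ \lambda>0,\ \|w\|_\infty\le\lambda/2\big\}.$$
It contains $S$, as one sees by taking large coefficients. Let $U(s,\gamma)$ be the supremum of $|E(\Sigma,S)|$ over all dimensions, all $S$ of size $s$, and all $\Sigma$ with $\|\Sigma-I\|\le\gamma$.

### 2.2 Assumptions

The bandit results use the following conditions.

**Assumption 1 (Boundedness).** Every context satisfies $\|A\|_\infty\le s_A$, and $\|\theta^*\|_1\le s_1$.

**Assumption 2 (Diversity).** There is $\phi>0$ such that $\Sigma(v)\succeq\phi I$ for every $v$.

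In [2], a bound of this kind is derived from relaxed symmetry and balanced covariance, the conditions also used in [1].

**Assumption 3 (Conditioning).** The matrix $\Sigma=\Sigma(\theta^*)$ satisfies $\|\Sigma-I\|\le\gamma<1$.

After rescaling, any matrix with condition number $\chi$ has this form with $\gamma=(\chi-1)/(\chi+1)$. An upper spectral bound is not assumed in [1]. Remark 1 shows that it cannot be dropped once the threshold is removed.

**Assumption 4 (Stability).** There is $\kappa\ge0$ such that $\|\Sigma(v)-\Sigma\|_\infty\le\kappa\|v-\theta^*\|_1$ for every $v$.

This follows from a margin condition. Suppose that the gap between the two best arms is at most $h$ with probability at most $\kappa'h$. Greedy play errs only when the gap is at most $2s_A\|v-\theta^*\|_1$, so $\kappa=4s_A^3\kappa'$ works.

Assumption 4 also holds, with $\kappa=0$, when $K=2$ and $(A_1,A_2)$ has the same law as $(-A_1,-A_2)$. Negating both contexts exchanges the probabilities of playing the two arms [2]. Hence, for every direction and every even function $f$,
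$$\mathbb E f(A_{\rm played})=\tfrac12\big(\mathbb Ef(A_1)+\mathbb Ef(A_2)\big). \tag{3}$$

## 3 Algorithm

### 3.1 Centralized Framework

Fix $\delta\in(0,1/2]$ and put
$$\varepsilon_t=\sqrt{\frac{2\log(8Nd^2t^2/\delta)}{t}},\qquad \lambda_t=4\sigma s_A\varepsilon_t .$$
The sequence $\varepsilon_t$ is decreasing.

**Algorithm 1 (Threshold-free CTL).** In round $t$, agent $i$ plays greedily with direction $v_t^i$, starting from $v_1^i=0$. After round $t$:

1. If $t$ is a power of two, the agents synchronize. Each computes a Lasso estimate $\hat\beta^i$ with penalty $\lambda_t$ and sends its entire support. The server returns the union, which becomes the agent's working set $\hat S^i$.
2. Let $n\le t$ be the latest synchronization time. If $|\hat S^i|\le\varepsilon_n^{-1/2}$, then $v_{t+1}^i$ is the ridge estimate, with regularization matrix $I$, on the coordinates $\hat S^i$ and the agent's own $t$ observations. Otherwise $v_{t+1}^i=\hat\beta^i$.

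The fallback in step 2 protects the early rounds, when the agents' Gram matrices may differ substantially. We show that it is not used after the burn-in. The algorithm does not need $s$, $\theta_{\min}$, $\phi$, $\gamma$ or $\kappa$.

### 3.2 Peer-to-Peer Framework

Without a server, $\hat S^i$ is the union of agent $i$'s current support with any collection of the other agents' current supports. This covers the exchange with one random neighbor in [1], as well as forwarding over many hops.

## 4 Performance Analysis

### 4.1 Size of the Reachable Set

For $0<\gamma<1$, define
$$F(s,\gamma)=\prod_{k\ge0}\max\{1,\gamma^{2k}s\}.$$

**Theorem 1.** *For all $s\ge1$ and $0<\gamma<1$,*
$$F(s,\gamma/64)\ \le\ U(s,\gamma)\ \le\ s\prod_{k\ge1}\max\{1,\,18k^2(k+1)^2\gamma^{2k}s\}.$$
*If $\gamma<1/9$, the right side is at most $F(s,9\gamma)$.*

Comparing a sum with an integral gives $\log F(s,\gamma)=\frac{\log^2s}{4\log(1/\gamma)}+O(\log s)$. The theorem therefore has three consequences.

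- For every fixed $\gamma\in(0,1)$, we have $U(s,\gamma)=s^{\Theta(\log s)}$.
- If $\gamma\to0$ and $\log(1/\gamma)=o(\log s)$, then
$$\log U(s,\gamma)=(1+o(1))\frac{\log^2s}{4\log(1/\gamma)} .$$
- For fixed $a>0$, the quantity $U(s,s^{-a})$ has exact order $s^{\sum_{k\ge0}(1-2ak)_+}$. This is $s$ for $a\ge\frac12$, then $s^{2-2a}$ for $\frac14\le a\le\frac12$, then $s^{3-6a}$ for $\frac16\le a\le\frac14$, and so on.

The irrepresentable condition can first fail at $a=1/2$. That is the first of infinitely many transitions.

*Proof sketch.* For the upper bound, we iterate (2) from $\theta$. The increments shrink geometrically, and the $k$th enlarges the set of candidate features by a factor of about $\gamma^{2k}s$. For the lower bound, we arrange blocks of about $\gamma^{2k}s$ coordinates in a tree. A Hadamard pattern in one block activates exactly one of its children. See Appendix B.

**Remark 1.** Without an upper spectral bound, one fit can select every irrelevant feature. Let $x_l$ for $l\in S$, $\xi_j$ for $j\notin S$, and $\xi_0$ be independent signs. For $j\notin S$, put $x_j=\frac2s\sum_{l\in S}x_l+\xi_0+\xi_j$. Writing $a=\sum_{j\notin S}v_j$, the covariance satisfies
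$$v^\top\Sigma v=\|v_S+(2a/s)\mathbf 1\|^2+a^2+\|v_{S^c}\|^2\ge\|v\|^2/8 .$$
Two independent arms with this law thus satisfy all assumptions of [1]. Take $\theta=\mathbf 1_S$, $w=0$ and $\lambda<1$. If the solution vanished outside $S$, the left side of (1) would equal $2\lambda$ there, which is impossible. By uniqueness and symmetry, all $d-s$ irrelevant coordinates are nonzero.

### 4.2 Regret in Both Frameworks

**Theorem 2.** *Let Assumptions 1–4 hold. Put $m=|E(\Sigma,S)|\le U(s,\gamma)$ and $H=m+1/\theta_{\min}$. For either version of Algorithm 1, there are a time*
$$\tau\le CH^5\log(NdH/\delta)$$
*and an event $\mathcal G$ of probability at least $1-\delta$ with the following properties. On $\mathcal G$, at every synchronization from $\tau$ onward, every agent has*
$$S\subseteq\hat S^i\subseteq E(\Sigma,S),$$
*and the fallback is not used. Moreover, for every $i$ and $T$,*
$$\mathbb E[R_i(T)\mid\mathcal G]\le C\big(\tau+m\sqrt T\big).$$
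*Here $C$ depends only on $\sigma,s_A,s_1,\phi,\gamma,\kappa$.*

In particular, every message after the burn-in has at most $m$ indices, however many agents take part.

*Proof sketch.* There are two steps, detailed in Appendix C.

- **Replacing the Empirical Gram Matrix.** A small entrywise error in the Gram matrix can be moved into $w$. The following lemma, proved in Appendix A.1, combines this observation with the standard Lasso error bound [7].

  **Lemma 1.** *Let $\hat\Sigma\succeq0$, $\Sigma'\succeq\phi'I\succ0$ and $\|\hat\Sigma-\Sigma'\|_\infty\le\eta\le\phi'/(32s)$. Let $\operatorname{supp}\theta\subseteq S$ and $\|w\|_\infty\le\lambda/2$. Every minimizer $\hat\beta=\beta(\hat\Sigma,\theta,\lambda,w)$ satisfies $\|\hat\beta-\theta\|_1\le12\lambda s/\phi'$. It equals $\beta(\Sigma',\theta,\lambda,w')$ for some $w'$ with $\|w'-w\|_\infty\le12\eta\lambda s/\phi'$.*

- **Agreement of the Agents.** Both branches of step 2 eventually give accurate directions. All empirical Gram matrices then approach $\Sigma$, and Lemma 1 places every support in $E(\Sigma,S)$. This set is deterministic, so the ridge error carries no factor $\log d$.

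**Remark 2.** If $\kappa=0$, the same proof puts all supports in $E(\Sigma,S)$ as soon as $s_A^2\varepsilon_t\le(1-\gamma)/(48s)$. This containment requires neither the fallback nor a condition on $\theta_{\min}$.

### 4.3 Lower Bound in the Bandit Model

The lower bound of Theorem 1 chooses $w$ adversarially. Sub-Gaussian noise is very unlikely to produce those vectors, so one might hope that the union is much smaller in a bandit. In the worst case it is not.

**Theorem 3.** *For every $\zeta\in(0,1)$ there are $C,c>0$ such that the following holds for every $\gamma\in(0,1)$ and all sufficiently large $s$. Put*
$$U_0=\exp\Big((1-\zeta)\frac{\log^2s}{4\log(C/\gamma)}\Big).$$

*(a) There are an $s$-sparse $\theta^*$ and a distribution of two independent symmetric arms satisfying Assumptions 1–4, with $s_1=1$, $s_A\le s^\zeta$, $\phi=1-\gamma$, $\kappa=0$ and $\log d=O(\log^2s)$, that have the following property. Let $N\ge1$, $t\ge s^6$ and $0<\lambda\le s_As^c/\sqrt t$. One can give the agents symmetric noise bounded by $1$, with magnitude depending only on the agent and the played context, so that their Lasso estimates at time $t$ with penalty $\lambda$ satisfy*
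$$\mathbb E\Big|\bigcup_{i\le N}\operatorname{supp}\hat\beta^i\Big|\ge\tfrac12\min\{N,U_0\}.$$
*This holds whichever greedy directions the agents use.*

*(b) There are $\Sigma$ with unit diagonal and $\|\Sigma-I\|\le\gamma$, and $S$ of size $s$, with the following property. For each $0<\lambda\le1/3$, the noiseless solutions $\beta(\Sigma,\theta,\lambda,0)$ select at least $U_0$ different features as $\theta$ ranges over the sign vectors supported on $S$.*

The instance in (a) also satisfies the assumptions of [1], with $\sigma=1$. The range of $\lambda$ includes our penalty and that of [1] whenever $\log(Nt/\delta)\le s^c$. At $t=s^6$, the union can therefore be superpolynomially larger than each agent's sample.

*Proof sketch.* The construction has two parts, assembled in Appendix D.

- **A Tree Steered from Its Root.** A low-dimensional input specifies a leaf. Each node uses soft thresholding to read its own part of the address and passes the remainder to one child. No perturbation is needed inside the tree. We prove the following lemma in Appendix A.2.

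  **Lemma 2.** *Let $p\ge1$ be odd, $0<\gamma<1$ and $g=2^{p+3}$. Let $D$ be a power of two with $D^p\ge(4pg/\gamma)^2$. For $L\ge1$, put $M=D^{pL}$. There are an integer $k\in[D^L,2pD^L]$, a coordinate set $V$ with $\log|V|=O_{p,D}(L^2)$, and matrices $B_0\in\mathbb R^{V\times V}$ and $P\in\mathbb R^{V\times k}$ such that:*

  *(i) $B_0$ has zero diagonal, $\|B_0\|\le\gamma/2$ and $\|P\|^2\le2p^2M$. The nonzero rows of $P$ are zero rows of $B_0$.*

  *(ii) At least $2^{-pL}D^{pL(L+1)/2}$ coordinates $j$, called leaves, admit $u\in[-2,2]^k$ and $\beta\in\mathbb R^V$ with*
  $$\beta=\psi\big(Pu+(B_0+B_0^\top)\beta\big),\qquad\beta_j=1,\qquad\|P^\top\beta\|_\infty\le4p^2M .$$
  *The argument of $\psi$ vanishes outside a set $W_j$ of at most $4Mk$ coordinates, which includes the nonzero rows of $P$.*

- **Writing the Address with Centered Noise.** The Lasso's shrinkage on $S$ holds a layer of auxiliary coordinates at the kink of $\psi$. There, centered noise has a positive mean effect that depends on its scale. An agent's noise magnitudes thus determine its input to the tree.

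## 5 Conclusion

With a well-conditioned Gram matrix, the union of the agents' Lasso supports is bounded independently of their number and of the dimension. The threshold in CTL can therefore be removed, and the burn-in becomes logarithmic in $N$. The worst-case price is a working set of size $s^{\Theta(\log s)}$. We have not determined the exact constant in the exponent for fixed $\gamma$. Our lower bounds concern the size of the union, and we do not claim that the regret bound is optimal in $s$.

## A Proof of Lemmas

For a power of two $n$, let $h_1,\dots,h_{n-1}\in\{\pm1\}^n$ be the nonconstant rows of the Sylvester–Hadamard matrix. They are orthogonal to each other and to $\mathbf 1$. We also use the following fact repeatedly: a matrix made of blocks with disjoint row sets and disjoint column sets has the norm of its largest block.

### A.1 Proof of Lemma 1

Let $\Delta=\hat\beta-\theta$. Taking the inner product of (1) with $\Delta$ gives
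$$0\le\Delta^\top\hat\Sigma\Delta\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1 .$$
Hence $\|\Delta\|_1\le4\sqrt s\,\|\Delta\|$, and
$$\Delta^\top\hat\Sigma\Delta\ge(\phi'-16\eta s)\|\Delta\|^2\ge\tfrac12\phi'\|\Delta\|^2 .$$
It follows that $\|\Delta\|\le3\lambda\sqrt s/\phi'$ and $\|\Delta\|_1\le12\lambda s/\phi'$. Finally, $\hat\beta$ satisfies (1) for $\Sigma'$ with $w'=w-(\hat\Sigma-\Sigma')\Delta$. ∎

### A.2 Proof of Lemma 2

**Construction.** For $1\le\ell\le L+1$, put $n_\ell=D^{L+1-\ell}$ and $M_\ell=n_\ell^p$. Define $k_{L+1}=1$, $k_\ell=pn_\ell+k_{\ell+1}$ and $k=k_1$. Since $D\ge2$, induction gives $k_\ell\le2pn_\ell$ and $k_{\ell+1}\le pn_\ell$.

Take a tree with its root at level $1$. A node at level $\ell\le L$ has one child for each label $a\in[n_\ell-1]^p$, and it owns the coordinates
$$(x,l,\varsigma)\in[n_\ell]^p\times[k_{\ell+1}]\times\{\pm1\}.$$
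A leaf, at level $L+1$, owns one coordinate. Let $V$ be the set of all coordinates, so that $\log|V|=O_{p,D}(L^2)$. The number of leaves is $\prod_{\ell\le L}(n_\ell-1)^p\ge2^{-pL}D^{pL(L+1)/2}$.

At level $\ell\le L$, put $H_a(x)=\prod_{q\le p}h_{a_q}(x_q)$. Write $u\in\mathbb R^{k_\ell}$ as $(r^1,\dots,r^p,c)$, with $r^q\in\mathbb R^{n_\ell}$ and $c\in\mathbb R^{k_{\ell+1}}$. Define
$$(P_\ell u)_{x,l,\varsigma}=\sum_{q\le p}r^q(x_q)+\varsigma c_l,\qquad (Q_a\beta)_l=\frac1{M_\ell}\sum_{x,\varsigma}\varsigma H_a(x)\beta_{x,l,\varsigma},$$
and $P_{L+1}=1$. The block of $B_0$ from a level-$\ell$ node to its child $a$ is $gP_{\ell+1}Q_a$. All other blocks vanish. Let $P$ be $P_1$, placed in the rows of the root.

**Norms.** Every column of $P_\ell$ has at most $2pM_\ell$ nonzero entries, each equal to $\pm1$. The columns belonging to one $r^q$ have disjoint supports, as do those belonging to $c$. The columns for $c$ are orthogonal to all the others. Therefore $\|P_\ell\|^2\le2p^2M_\ell$.

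The rows of all the $Q_a$ at one node are mutually orthogonal and have squared norm $2/M_\ell$. The map from a node to all its children thus has norm at most $2pgD^{-p/2}\le\gamma/2$. This proves (i).

**States.** Fix a leaf $j$. Let $W_j$ consist of the coordinates owned by the nodes on its path, so that $|W_j|\le2k\sum_\ell M_\ell\le4Mk$. Set $\beta=0$ outside $W_j$.

Working upward from the leaf, we give each node on the path an input $u$ with $\|u\|_\infty\le2$ and a state with entries in $[0,2p]$. The leaf has input $2$ and state $\psi(2)=1$.

Consider a node at level $\ell\le L$ whose child on the path has label $a$, input $u'$ and state $\beta'$. Through $B_0^\top$, the child contributes $\varsigma H_a(x)b_l$ to coordinate $(x,l,\varsigma)$, where
$$b=\frac g{M_\ell}P_{\ell+1}^\top\beta',\qquad\|b\|_\infty\le4p^2gD^{-p}\le\frac1g .$$
Give the node the input
$$r^q=\mathbf 1+h_{a_q},\qquad c=u'/16-(2^p-1)b .$$
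Then $\|c\|_\infty\le1/4$, and the whole input is bounded by $2$. Let $J(x)$ count the indices $q$ with $h_{a_q}(x_q)=1$. Define the state by
$$\beta_{x,l,\varsigma}=\psi\big(2J(x)+\varsigma c_l+\varsigma H_a(x)b_l\big)=\mathbb 1\{J(x)>0\}\big(2J(x)-1+\varsigma c_l+\varsigma H_a(x)b_l\big).$$
It lies in $[0,2p]$. For any label $a'$,
$$(Q_{a'}\beta)_l=\frac2{M_\ell}\sum_xH_{a'}(x)\,\mathbb 1\{J(x)>0\}\big(c_l+H_a(x)b_l\big).$$

Suppose that $a'_q\ne a_q$, and fix all entries of $x$ except $x_q$. The factor multiplying $H_{a'}(x)$ is then an affine function of $h_{a_q}(x_q)$, so it is orthogonal to $h_{a'_q}$. Thus $Q_{a'}\beta=0$, and the children off the path receive nothing.

For $a'=a$, note that $H_a$ has mean zero. Since $p$ is odd, $H_a=-1$ on $\{J=0\}$, a set of density $2^{-p}$. Hence
$$gQ_a\beta=g\big(2^{1-p}c+2(1-2^{-p})b\big)=u' ,$$
so the child on the path receives exactly its prescribed input.

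Take $u$ to be the input of the root. The fixed-point equation now holds on $W_j$, and its argument vanishes elsewhere. Finally, $\|P^\top\beta\|_\infty\le2pM\cdot2p$. ∎

## B Proof of Theorem 1

**Upper bound.** Take $\lambda=1$ and $\Sigma=I+\Gamma$. The right side of (2) is a $\gamma$-contraction in $\beta$. Its iterates $\beta^0=\theta,\beta^1,\dots$ therefore converge to the solution. Put $\Delta^k=\beta^{k+1}-\beta^k$. The vector $\Delta^0=\psi(\theta+w)-\theta$ is supported on $S$ and has entries bounded by $3/2$. Hence
$$\|\Delta^k\|\le\tfrac32\gamma^k\sqrt s .$$

Define $E_0=S$ and, for $k\ge1$,
$$\rho_k=\frac1{3k(k+1)\gamma^{k-1}\sqrt s},\qquad E_k=E_{k-1}\cup\{j:\|\Gamma_{j,E_{k-1}}\|>\rho_k\}.$$
Here $\Gamma_{j,E}$ is row $j$ restricted to the columns in $E$. These sets do not depend on the values of $\theta$ or on $w$.

We show by induction that $\beta^{k+1}$, and hence $\Delta^k$, is supported on $E_k$. This holds for $k=0$. For $k\ge1$ and $j\notin E_k$,
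$$|(\Gamma(\beta^k-\theta))_j|\le\sum_{l=1}^k\rho_l\|\Delta^{l-1}\|\le\sum_{l=1}^k\frac1{2l(l+1)}<\frac12 .$$
Since $\theta_j=0$ and $|w_j|\le1/2$, we get $\beta^{k+1}_j=0$. Passing to the limit gives $E(\Sigma,S)\subseteq\bigcup_kE_k$.

Every column of $\Gamma$ has norm at most $\gamma$, so $\sum_j\|\Gamma_{j,E}\|^2\le\gamma^2|E|$. Therefore
$$|E_k|\le(1+x_k)|E_{k-1}|,\qquad x_k=\gamma^2/\rho_k^2=9k^2(k+1)^2\gamma^{2k}s .$$
If $x_k\le1$, then $\rho_k\ge\gamma$ and no coordinate is added. In every case the growth factor is thus at most $\max\{1,2x_k\}$, which proves the upper bound. The comparison with $F(s,9\gamma)$ follows from $18k^2(k+1)^2\le81^k$.

**Lower bound.** Let $L\ge0$ be the largest integer with $(\gamma/64)^{2L}s\ge1$. If $L=0$, the claim is $U\ge s$, which holds because $S$ is reachable.

Assume $L\ge1$. Choose powers of two $m_0\in(s/2,s]$ and $D\in[256/\gamma^2,512/\gamma^2)$. Put $m_\ell=m_0D^{-\ell}$ for $\ell\le L$. The choice of $L$ ensures $m_L\ge1$.

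Take a tree with levels $0,\dots,L$. A node at level $\ell$ owns $m_\ell$ coordinates and, if $\ell<L$, has children $a=1,\dots,m_\ell-1$. Let $S$ consist of the root's coordinates and $s-m_0$ isolated ones. Let the block of $B$ from a level-$\ell$ node to its child $a$ be
$$\frac8{m_\ell}\,\mathbf 1h_a^\top ,$$
with all other blocks zero. Orthogonality gives $\|B\|=8/\sqrt D\le\gamma/2$. Thus $\Sigma=I-B-B^\top$ satisfies $\|\Sigma-I\|\le\gamma$.

Take $\lambda=1$, and let $\theta$ equal $2$ on the root and $0$ elsewhere. Fix a path to a leaf. At each non-leaf node on the path, let $h$ be the Hadamard row labeling the next child. Define $\Delta$ and $w$ to be zero off the path, and on it by
$$\Delta=\begin{cases}-\mathbf 1+h/4&\text{at the root},\\ \mathbf 1+h/4&\text{at an intermediate node},\\ \mathbf 1&\text{at the leaf},\end{cases}\qquad w=\begin{cases}(1/4-8/D)\,h&\text{at a non-leaf node},\\0&\text{at the leaf}.\end{cases}$$

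Then $B\Delta$ equals $2$ on the path below the root and vanishes elsewhere. Likewise, $B^\top\Delta$ equals $(8/D)h$ at the non-leaf nodes of the path and vanishes elsewhere. Hence $w-\Sigma\Delta$ equals $1$ on the path and $0$ off it. The vector $\beta=\theta+\Delta$ is positive on the path and zero off it, so it satisfies (1). Also, $\|w\|_\infty\le1/4$.

Every coordinate of every leaf is therefore reachable. Their number is
$$m_L\prod_{\ell<L}(m_\ell-1)\ \ge\ 2^{-2L-1}s^{L+1}\Big(\frac{\gamma^2}{512}\Big)^{L(L+1)/2}\ \ge\ s^{L+1}\Big(\frac\gamma{64}\Big)^{L(L+1)}=F(s,\gamma/64),$$
where we used $8^{L(L+1)/2}\ge2^{2L+1}$. ∎

## C Proof of Theorem 2

Constants depend only on the parameters listed in the theorem. Let $\bar\Sigma_t^i=\frac1t\sum_{r\le t}\Sigma(v_r^i)$, so that $\bar\Sigma_t^i\succeq\phi I$. Let $\mathcal G$ be the event that, for all $i$ and $t$,
$$\|w_t^i\|_\infty\le\sigma s_A\varepsilon_t=\lambda_t/4,\qquad\|\hat\Sigma_t^i-\bar\Sigma_t^i\|_\infty\le s_A^2\varepsilon_t .$$
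By the Azuma–Hoeffding inequality for sub-Gaussian martingale differences, these bounds fail for a given pair $(i,t)$ with probability at most $4d^2e^{-t\varepsilon_t^2/2}=\delta/(2Nt^2)$. Hence $\mathbb P(\mathcal G)\ge1-\delta$. We work on $\mathcal G$.

**Accuracy of the directions.** Let $\tau_0$ be the first synchronization time with $\varepsilon_{\tau_0}\le c_0/H^2$, where $c_0\le1$ is a sufficiently small constant. Then $\tau_0\le CH^4\log(NdH/\delta)$. Recall that $H\ge m\ge s$.

At any synchronization $n\ge\tau_0$, Lemma 1 with $\Sigma'=\bar\Sigma_n^i$ gives
$$\|\hat\beta^i-\theta^*\|_1\le Cs\varepsilon_n\le Cc_0/H<\theta_{\min}.$$
Thus $S\subseteq\operatorname{supp}\hat\beta^i\subseteq\hat S^i$.

Suppose that the ridge branch is used after round $t\ge\tau_0$, with working set $X$. Then $S\subseteq X$ and $|X|\le\varepsilon_t^{-1/2}$. The restriction of $\hat\Sigma_t^i$ to $X$ has least eigenvalue at least $\phi-|X|s_A^2\varepsilon_t\ge\phi/2$. The ridge equations read
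$$\big((\hat\Sigma_t^i)_{XX}+I/t\big)(v_{t+1}^i-\theta^*)_X=(w_t^i)_X-\theta^*_X/t .$$
Consequently,
$$\|v_{t+1}^i-\theta^*\|_1\le\frac{2\sqrt{|X|}}{\phi}\Big(\|(w_t^i)_X\|+\frac{s_1}t\Big)\le C|X|\varepsilon_t\le C\sqrt{\varepsilon_t}. \tag{4}$$
In either branch, every direction used after $\tau_0$ therefore has $\ell_1$ error at most $C\sqrt{c_0}/s$, with $C$ independent of $c_0$.

**Containment.** Put $\eta=(1-\gamma)/(48s)$. For small $c_0$, Assumption 4 gives $\|\Sigma(v_t^i)-\Sigma\|_\infty\le\eta/3$ for $t>\tau_0$, and also $s_A^2\varepsilon_{\tau_0}\le\eta/3$.

Let $\tau$ be the first synchronization time that is at least $\max\{1,6s_A^2/\eta\}\,\tau_0$. It satisfies the stated bound. For $n\ge\tau$,
$$\|\hat\Sigma_n^i-\Sigma\|_\infty\le\frac\eta3+\frac\eta3+\frac{2s_A^2\tau_0}n\le\eta .$$
Apply Lemma 1 with $\Sigma'=\Sigma$ and $\phi'=1-\gamma$. It gives $\hat\beta^i=\beta(\Sigma,\theta^*,\lambda_n,w')$ with $\|w'\|_\infty\le\lambda_n/4+\lambda_n/4$. Every support, and so every working set, lies in $E=E(\Sigma,S)$. Since $m\le H\le\varepsilon_n^{-1/2}$, the fallback is not used.

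**Regret.** Each of the first $\tau$ rounds costs at most $2s_As_1$. Greedy play with direction $v$ costs at most $2s_A\|v-\theta^*\|_1$. Because $E$ is deterministic, orthogonality of martingale differences gives $\mathbb E\|(w_t^i)_E\|^2\le m\sigma^2s_A^2/t$. For $t\ge\tau$, the first inequality in (4) and the inclusion $X\subseteq E$ now give
$$\mathbb E\big[\|v_{t+1}^i-\theta^*\|_1\mathbb 1_{\mathcal G}\big]\le Cm/\sqrt t .$$
Sum over $t$ and divide by $\mathbb P(\mathcal G)\ge1/2$. ∎

## D Proof of Theorem 3

We may assume $\gamma\le1/4$, at the price of a factor $4$ in $C$. Choose an odd $p$ with $(p/(p+3))^2>1-\zeta$. Let $D$ be the least power of two allowed in Lemma 2, so that $D^p\le(C/\gamma)^2$ with $C$ depending only on $p$. For each depth $L$, put
$$n=\lceil64p^2k^2M/\gamma^2\rceil ,$$
and take the largest $L$ with $8kn/\gamma^2\le s$. As $s\to\infty$ with $p$ and $\gamma$ fixed,
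$$L=\frac{\log s}{(p+3)\log D}+O(1),\qquad k\asymp s^{1/(p+3)} .$$
The logarithm of the number of leaves is at least
$$\Big(\frac p{p+3}\Big)^2\frac{\log^2s}{2\log D^p}-O(\log s),$$
which exceeds $\log U_0$ for large $s$. We begin with the simpler part.

### D.1 Proof of Part (b)

Let $S$ consist of $k$ groups of $n$ coordinates, padded with isolated coordinates. Extend $B_0$ to a matrix $B$ on $S\cup V$ by adding the block that sends a vector on $S$ to $4P$ times its vector of group means. This block has norm $4\|P\|/\sqrt n\le\gamma/2$. Hence $\Sigma=I-B-B^\top$ has unit diagonal and $\|\Sigma-I\|\le\gamma$.

Fix a leaf $j$, with $u$ and $\beta$ as in Lemma 2. Put $b=(4/n)P^\top\beta$, so that $\|b\|_\infty\le1/2$. Choose signs $z$ on $S$ whose mean on group $l$ is within $1/n$ of $b_l-u_l/4\in[-1,1]$.

Rescale to $\lambda=1$, so that $\theta$ is a multiple of $z$ with entries of magnitude at least $3$. Extend $\beta$ by $\theta-z+b_l$ on group $l$, and by $\theta-z$ on the isolated coordinates. Then (2) holds on $S$ with $w=0$, and the root of the tree receives $Pu'$ with $\|u'-u\|_\infty\le4/n$. The extended vector is therefore the exact solution for $w=P(u-u')$, and
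$$\|w\|\le4\|P\|\sqrt k/n\le\gamma/2 .$$
By strong convexity, the noiseless solution is within $\|w\|/(1-\gamma)<1$ of it. Since $\beta_j=1$, the noiseless solution selects $j$. ∎

### D.2 Proof of Part (a)

**The Gram matrix.** The coordinates are $S$, $V$ and $2k$ auxiliary groups $G=(l,\pm)$, $l\in[k]$, each of size $n$. Thus $\log d=O(\log^2s)$. Write $\bar x_S$ and $\bar x_G$ for the means of a vector $x$ over these sets. Extend $B_0$ to a matrix $B$ by two blocks:

- from $S$ to the groups, giving every auxiliary coordinate the value $-\bar x_S$;
- from the groups to $V$, giving the vector $P\big(2k(\bar x_{l,+}-\bar x_{l,-})\big)_{l\in[k]}$.

Their norms are at most $\sqrt{2kn/s}\le\gamma/2$ and $4pk\sqrt{M/n}\le\gamma/2$, respectively. Put $\Gamma=-B-B^\top$ and $\Sigma=I+\Gamma$. Then $\Gamma$ has zero diagonal and $\|\Gamma\|\le\gamma$. Let $\theta^*=\mathbf 1_S/s$.

**The contexts.** Let $\Lambda$ be diagonal, with entries $1$ on the groups and $\sqrt2$ elsewhere. Put $\Gamma'=2\Lambda^{-1}\Gamma\Lambda^{-1}$, so that $\|\Gamma'\|\le1/2$.

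Following [17], apply the sine entrywise to $\pi\Gamma'/2$. The operator norm is submultiplicative for entrywise products, so the result has norm at most $\sinh(\pi/4)<1$. Adding $I$ therefore gives a correlation matrix. Let $\xi$ be the vector of signs of a centered Gaussian vector with that covariance. Standard normals $X,Y$ with correlation $r$ satisfy $\mathbb E[\operatorname{sign}X\operatorname{sign}Y]=\frac2\pi\arcsin r$, so $\mathbb E\xi\xi^\top=I+\Gamma'$.

Draw the two arms independently from the following symmetric law. With probability $1/2$, the context is $\Lambda\xi$. For each group $G$, with probability $1/(4k)$, the context has *type $G$*: its entries on $G$ are independent and uniform on $\{\pm\sqrt{2k}\}$, and its other entries vanish.

This law has second moment $\Sigma$ and is bounded by $s_A=\sqrt{2k}\le s^\zeta$. By (3), $\Sigma(v)=\Sigma$ for all $v$, so Assumptions 1–4 hold. Put $c=1/(3p+9)$. For large $s$, the hypothesis on $\lambda$ implies
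$$\lambda\le\frac k{15\sqrt t}\le s^{-2}. \tag{5}$$

**The noise.** Fix an agent. If it plays a context of type $G$, its noise is an independent uniform sign times $\nu_G\lambda\sqrt{2t}$, where $\nu_G\in[0,10/k]$ is chosen below. For the other contexts its noise is zero. By (5), the noise is bounded by $1$.

Draw the independent sign in every round. By (3), the played context times this sign has the law of one arm, conditionally on the past. The pairs $(A_rA_r^\top,A_r\omega_r)$ are thus independent across rounds, and their law does not depend on the greedy directions.

Rescale to $\lambda=1$. By (5), $\theta^*\ge2$ on $S$ after rescaling. The vector $w$ vanishes outside the groups. For $x\in G$, we have $w_x=\nu_GZ_x$, where $Z_x$ is $\sqrt{4k/t}$ times a sum of $N_G$ independent signs and $N_G\sim\operatorname{Bin}(t,1/(4k))$. Given $N_G$, the variables $Z_x$, $x\in G$, are independent and identically distributed. They are symmetric, with
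$$\mathbb EZ_x^2=1,\qquad\mathbb EZ_x^4\le3(1+4k/t)\le4 .$$
Hölder's inequality then gives $\mathbb E(Z_x)_+\ge1/4$.

**Encoding a leaf.** Assign a leaf $j$ to the agent, with $u$ and $\beta$ as in Lemma 2. Put
$$\rho=\frac{2n}s,\qquad a_{l,\pm}=\rho\pm\frac{2k}n(P^\top\beta)_l,\qquad\mu_{l,\pm}=\frac{1\pm u_l/4}k .$$
Our choices of $n$ and $L$ give $|a_G|\le1/(2k)$. Also, $1/(2k)\le\mu_G\le3/(2k)$.

Consider the continuous function $\nu\mapsto\mathbb E\psi(1+a_G+\nu Z_x)$. At $\nu=0$ it is at most $1/(2k)$. Since $\psi(1+a+y)\ge y_+-|a|-y^2/4$ whenever $|a|\le1$, its value at $\nu=10/k$ is at least $2/k-25/k^2\ge3/(2k)$ for large $s$. We can therefore choose $\nu_G$ so that its value is $\mu_G$.

Define a candidate solution by
$$\beta^\circ=\theta^*-1-\rho\ \text{ on }S,\qquad\beta^\circ_x=\psi(1+a_G+w_x)\ \text{ for }x\in G,\qquad\beta^\circ=\beta\ \text{ on }V .$$
Let $e$ equal $\bar\beta^\circ_G-\mu_G$ on each group $G$ and zero elsewhere. The vector $\beta^\circ-\theta^*-e$ has group means exactly $\mu_G$. Applying $B+B^\top$ to it gives

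- $-\rho$ on $S$,
- $1+a_G$ on each group $G$,
- $Pu+(B_0+B_0^\top)\beta$ on $V$.

By (2) and Lemma 2,
$$\beta^\circ=\beta(\Sigma,\theta^*,1,w+\Gamma e). \tag{6}$$
Let $W$ be the union of $S$, the groups and $W_j$, so that $|W|\le3s$. Outside $W$, both $\beta^\circ$ and its subgradient $z^\circ=w+\Gamma e-\Sigma(\beta^\circ-\theta^*)$ vanish.

**Fluctuations.** Since $\psi$ is $1$-Lipschitz, $\mathbb E\operatorname{Var}(\bar\beta^\circ_G\mid N_G)\le\nu_G^2/n$. Let $f(r)=\mathbb E[\bar\beta^\circ_G\mid N_G=r]$. Coupling the sums of signs gives
$$|f(r)-f(r')|^2\le\nu_G^2\,\frac{4k}t\,|r-r'| .$$
Comparing $N_G$ with an independent copy, we obtain $\operatorname{Var}f(N_G)\le\nu_G^2\sqrt{4k/t}\le\nu_G^2/n$, because $t\ge4kn^2$. Since $\mathbb E\bar\beta^\circ_G=\mu_G$, summing over the groups gives
$$\mathbb E\|e\|^2\le400/k .$$

Each $w_x$ is a sum of $t$ independent centered terms bounded by $20/\sqrt{kt}$. Each entry of $\hat\Sigma$ is an average of $t$ independent terms bounded by $2k$. By Markov's and Hoeffding's inequalities, the event
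$$\|e\|\le1,\qquad\|w\|_\infty\le\tfrac12,\qquad\|\hat\Sigma-\Sigma\|_\infty\le s^{-2} \tag{7}$$
fails with probability at most
$$\frac{400}k+2s\,e^{-k/3200}+2d^2e^{-s^2/(8k^2)} .$$
This is less than $1/2$ for large $s$, uniformly in $t$, $\lambda$ and $j$.

**Selection of the leaf.** On the event (7), Lemma 1 gives $\hat\beta=\beta(\Sigma,\theta^*,1,w')$ with $\|w'-w\|_\infty\le16/s$. Let $\hat z=w'-\Sigma(\hat\beta-\theta^*)$ and $\Delta=\hat\beta-\beta^\circ$.

By monotonicity of subgradients, every term of $\langle\hat z-z^\circ,\Delta\rangle$ is nonnegative. The terms outside $W$ sum to $\|\Delta_{W^c}\|_1$. Since $\hat z-z^\circ=w'-w-\Gamma e-\Sigma\Delta$, we obtain
$$\tfrac34\|\Delta\|^2+\|\Delta_{W^c}\|_1\le\frac{16}s\Big(\sqrt{3s}\,\|\Delta\|+\|\Delta_{W^c}\|_1\Big)+\tfrac14\|\Delta\| .$$
For large $s$, this implies $\|\Delta\|\le\frac43\big(16\sqrt{3/s}+\frac14\big)<1$. As $\beta^\circ_j=1$, the agent selects $j$.

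Finally, assign distinct leaves to as many agents as possible. Each selects its own leaf with probability at least $1/2$, and linearity of expectation proves the claim. ∎
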